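\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{MAC Resolvability: The Exponent of the Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider resolvability for an arbitrary two-transmitter multiple-access channel (MAC) with finite alphabets, an attainable i.i.d.\ target and a fixed variational distance in $(0,1)$. We show that a single-letter exponent $\beta\in(0,1]$ governs the second-order term of the least weighted sum of the logarithmic codebook sizes. At block length $n$, this term is $-n^{1-\beta/2+o(1)}$ if $\beta<1$, and its magnitude is at most $n^{1/2+o(1)}$ if $\beta=1$. The Gaussian scale $\sqrt n$ can therefore fail. The binary adder channel with a biased binomial target and unequal weights has the term $-n^{3/4+o(1)}$, and for the sum rate, the powers of $n$ above $1/2$ that occur are exactly the rationals in $(1/2,1)$. The converse rests on a new wringing theorem with an optimal exponent.
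\end{abstract}

\section{Introduction}

\subsection{Motivation}
In MAC resolvability, two transmitters independently pick codewords at random, and the signal they produce together has to resemble an i.i.d.\ sequence with a prescribed distribution. The randomness spent on this task is the price of secrecy in resolvability-based wiretap codes~\cite{BL,YA}, so it matters how fast the required rates approach their limits. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} gave achievable Gaussian approximations at the corner points of the rate region and asked what happens along the line between them. Before looking for a dispersion, one has to know whether $\sqrt n$ is the right scale.

It need not be. Suppose that the channel adds two bits $X$ and $Y$, and that the target is binomial with parameter $p\neq 1/2$. Using the biases $p-u$ and $p+u$ changes the output distribution only by order $u^2$. This is hard to detect in $n$ channel uses if $|u|$ is a small multiple of $n^{-1/4}$. But it changes $I(X;Z)$ by order $u$, so one transmitter can save order $n^{3/4}$ nats. In this paper, we prove for all finite two-transmitter channels that, up to a factor $n^{o(1)}$, no pair of codebooks saves more than the larger of $\sqrt n$ and the best gain from such a mismatch.

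\subsection{Literature}
Channel resolvability goes back to Wyner~\cite{Wyner} and to Han and Verd\'u~\cite{HV}, and its multiple-access version to Steinberg~\cite{Steinberg}. For one transmitter, Watanabe and Hayashi~\cite{WH} proved a strong converse and, under an additional condition, found the coefficient of $\sqrt n$. For two transmitters and an i.i.d.\ target, the first-order region at vanishing variational distance was determined in~\cite{FBS2}. The second-order results in~\cite{FBS,FBS2} are achievability bounds.

For message transmission over a MAC, Dueck~\cite{Dueck} and Ahlswede~\cite{Ahlswede} introduced \emph{wringing}, which removes the dependence between codewords that arises from conditioning on success. Kosut~\cite{Kosut} refined it to show that the second-order term is $O(\sqrt n)$ for every finite MAC. Exact coefficients were recently obtained by Tan~\cite{Tan} at the corner points of the Gaussian MAC, and by Yavas and Tan~\cite{YT} for a broad class of finite channels. The latter authors partition each codebook separately into cells, as we also do.

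Resolvability asks more of a wringing argument, because the output distribution is constrained. In~\cite{Kosut}, conditioning on an event of probability $e^{-O(m)}$ leaves a dependence of $O(1/m)$ per letter. Such conditioning can also move the output by order $\sqrt{m/n}$ per letter. Balancing the two errors gives the accuracy $n^{-1/3}$, whereas we need $n^{-1/2+o(1)}$.

Several of our ingredients have antecedents. We use a change of measure in the manner of Tyagi and Watanabe~\cite{TW}, partitions of the kind found in weak regularity lemmas~\cite{FK,Tao}, and an iterative removal of outliers related to that of Dunagan and Vempala~\cite{DV}. In statistics, Donoho and Liu~\cite{DL} related rates of convergence to Hellinger moduli, and fractional rates caused by singular parametrizations are known from mixture models~\cite{Chen}.

\subsection{Overview and Outline}
Section~\ref{sec:prelim} fixes the notation and collects the known results that we use. Section~\ref{sec:main} states and proves the second-order theorem and the wringing theorem behind it. The appendix evaluates the exponent in examples.

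\section{Notation, Definitions and Prerequisites}
\label{sec:prelim}
Logarithms are natural. A \emph{channel} is a transition law $W(z|x,y)$ on finite alphabets $\cX,\cY,\cZ$. Independent inputs with distributions $a$ and $b$ produce an output distribution $q_{ab}$. A \emph{target} $q$ is \emph{attainable} if $q=q_{ab}$ for some $a,b$.

We write $D(p\|q)$ for the Kullback-Leibler divergence. The \emph{variational distance} and the \emph{Hellinger distance} are
\[
\tv{p-q}:=\frac12\sum_z|p(z)-q(z)|,\qquad
h(p,q):=\Big(\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\Big)^{1/2}.
\]
We use Pinsker's inequality and the standard bounds $\tv{p-q}\le h(p,q)\le\sqrt{D(p\|q)}$ and $h(p^n,q^n)\le\sqrt n\,h(p,q)$.

A pair of \emph{codebooks} consists of a list of $M_1$ words in $\cX^n$ and a list of $M_2$ words in $\cY^n$. Its rates are $n^{-1}\log M_1$ and $n^{-1}\log M_2$. Its \emph{induced output distribution} $p_{Z^n}$ results from sending independent, uniformly chosen entries of the lists through $W^n$. A pair $(R_1,R_2)$ is \emph{$(n,\varepsilon)$-achievable} if there are codebooks of rates at most $R_1,R_2$ with $\tv{p_{Z^n}-q^n}\le\varepsilon$.

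For $(X,Y,Z)$ distributed as $a(x)b(y)W(z|x,y)$, let
\[
\cP(a,b):=\{(R_1,R_2):R_1\ge I(X;Z),\ R_2\ge I(Y;Z),\ R_1+R_2\ge I(X,Y;Z)\}.
\]
The convex hull $\mathcal R$ of the sets $\cP(a,b)$ with $q_{ab}=q$ is the resolvability region~\cite{FBS2}. For $\lambda\in[0,1]$, the \emph{weighted rate} of a pair is $\lambda R_1+(1-\lambda)R_2$. We denote its minimum over $\cP(a,b)$ by $r_\lambda(a,b)$, its minimum over $\mathcal R$ by $R^*_\lambda$, and its minimum over the $(n,\varepsilon)$-achievable pairs by $R^*_\lambda(n,\varepsilon)$. Explicitly,
\begin{equation}\label{eq:r}
r_\lambda(a,b)=(1-\lambda)I(X,Y;Z)+(2\lambda-1)I(X;Z)\qquad(\lambda\ge1/2),
\end{equation}
and symmetrically for $\lambda\le1/2$. The \emph{gain from a mismatch of size $\delta$} is the single-letter quantity
\[
\omega_\lambda(\delta):=R^*_\lambda-\min\{r_\lambda(a,b):h(q_{ab},q)\le\delta\}.
\]

We need three facts from real geometry. The first follows from Wilkie's theorem~\cite{Wilkie} and the monotonicity theorem for o-minimal structures~\cite{vdD}. For the other two, see~\cite{BCR}.

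\begin{theorem}[Definable Functions]\label{thm:geometry}
\begin{enumerate}
\item A real function on $(0,1)$ that is defined by a first-order formula over the reals in $+$, $\cdot$, $<$, $\exp$ and real constants has a limit in $[-\infty,\infty]$ at $0$.
\item (\L ojasiewicz) If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $N,C>0$.
\item (Puiseux) A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $c\delta^\rho$ as $\delta\to0$, with $c\ne0$ and $\rho$ rational.
\end{enumerate}
\end{theorem}

\begin{theorem}[Continuity of Conditional Entropy~\cite{AF}]\label{thm:continuity}
If two joint distributions of finite random variables $(Z,S)$ have variational distance $t$, their values of $H(Z|S)$ differ by at most $Ct\log(e/t)$, where $C$ depends only on the alphabet size of $Z$.
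\end{theorem}

Finally, every finite-dimensional normed space has an \emph{Auerbach basis}, that is, a basis of unit vectors whose coordinate functionals have norm one.

\section{Main Results}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $W$ be a channel, $q$ an attainable target and $\lambda\in[0,1]$. Then
\[
\beta_\lambda:=\lim_{\delta\downarrow0}\frac{\log(\delta+\omega_\lambda(\delta))}{\log\delta}
\]
exists and lies in $(0,1]$. For every fixed $\varepsilon\in(0,1)$, as $n\to\infty$,
\begin{align*}
nR^*_\lambda(n,\varepsilon)&=nR^*_\lambda-n^{1-\beta_\lambda/2+o(1)}&&\text{if }\beta_\lambda<1,\\
|nR^*_\lambda(n,\varepsilon)-nR^*_\lambda|&\le n^{1/2+o(1)}&&\text{if }\beta_\lambda=1.
\end{align*}
\end{theorem}

When $\beta_\lambda<1$, the same exponent applies throughout the interior of a flat part of the boundary. For $\lambda=1/2$, this is the sum-rate line between two corner points.

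\begin{cor}\label{cor:line}
Suppose that $0<\lambda<1$, that $\beta_\lambda<1$, and that the points of $\mathcal R$ with weighted rate $R^*_\lambda$ form a segment of positive length. Fix $(R_1,R_2)$ in its relative interior and $\varepsilon\in(0,1)$. Then the largest $t$ for which $(R_1-t,R_2-t)$ is $(n,\varepsilon)$-achievable equals $n^{-\beta_\lambda/2+o(1)}$.
\end{cor}

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item For the binary adder channel $Z=X+Y$ and the target $\mathrm{Bin}(2,p)$ with $p\in(0,1)\setminus\{1/2\}$, we have $\beta_\lambda=1/2$ for all $\lambda\ne1/2$.
\item The sum-rate exponent $\beta_{1/2}$ is always rational.
\item Every rational number in $(0,1)$ equals $\beta_{1/2}$ for some channel with $|\cY|=2$ and a uniform target. The channel can be chosen such that Corollary~\ref{cor:line} applies.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the factor $n^{o(1)}$, and hence no second-order coefficient. The case $\beta_\lambda=1$ includes every channel whose rows $W(\cdot|x,y)$ are linearly independent, since then $(a,b)$ is a Lipschitz function of $q_{ab}$ and $\omega_\lambda(\delta)=O(\delta\log(1/\delta))$.
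\end{remark}

The converse part of Theorem~\ref{thm:main} follows from the next result, which does not refer to a MAC. It provides, for each letter, a variable that makes the two inputs almost independent and has little effect on any sequence of observations.

\begin{theorem}[Wringing]\label{thm:wringing}
Let $\gamma>0$, and let $n$ be sufficiently large in terms of $\gamma,|\cX|,|\cY|$. For every joint distribution of $(X^n,Y^n)$, there are channels from $(X^n,Y^n)$ to finite random variables $V_1,\dots,V_n$ with the following properties. First, for every $i$,
\begin{equation}\label{eq:indep}
\E\tv{P_{X_iY_i|V_i}-P_{X_i|V_i}P_{Y_i|V_i}}\le\frac1n.
\end{equation}
Second, for all finite random variables $S,Z_1,\dots,Z_n$ such that $(S,Z^n)-(X^n,Y^n)-V_i$ is a Markov chain for each $i$,
\begin{equation}\label{eq:leak}
\sum_{i=1}^n\E\tv{P_{Z_i|S,Z^{i-1},V_i}-P_{Z_i|S,Z^{i-1}}}
\le n^{1/2+\gamma}\sqrt{1+I(X^n;Y^n)}.
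\end{equation}
\end{theorem}

\begin{remark}
The exponent $1/2$ cannot be lowered. Take i.i.d.\ pairs of uniform signs with correlation $n^{-1/2}$, so that $I(X^n;Y^n)\le1$. Then \eqref{eq:indep} forces $\E|\E(X_i|V_i)|\ge n^{-1/2}-2/n$. For constant $S$ and $Z_i=X_i$, the sum in \eqref{eq:leak} is thus at least $\sqrt n/2-1$.
\end{remark}

We prepare the proofs with five lemmas. The first is a standard second-moment form of soft covering (compare~\cite{Steinberg,YA}), which we need uniformly in the input distributions.

\begin{lemma}[Soft covering]\label{lem:cover}
For every $\eta>0$, there is $C$ such that for all $n\ge1$, all $a,b$ and all $(R_1,R_2)\in\cP(a,b)$, some codebooks of rates at most $R_1+C/\sqrt n$ and $R_2+C/\sqrt n$ satisfy $\tv{p_{Z^n}-q_{ab}^n}\le\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set on which the information densities $i(x^n;z^n)$, $i(y^n;z^n)$ and $i(x^n,y^n;z^n)$ exceed $nR_1$, $nR_2$ and $n(R_1+R_2)$, respectively, by at most $s\sqrt n$. Their single-letter variances are bounded in terms of $|\cZ|$. So $\mathcal G$ has probability at least $1-\eta/2$ if the constant $s$ is large.

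Draw $M_k=\lceil\exp(nR_k+2s\sqrt n)\rceil$ independent codewords from $a^n$ for $k=1$ and from $b^n$ for $k=2$. For fixed $z^n$ in the support of $q_{ab}^n$, put $\xi:=1_{\mathcal G}W^n(z^n|X^n,Y^n)/q_{ab}^n(z^n)$, so that $\E\xi\le1$. The average $\bar\xi$ of $\xi$ over all pairs of codewords has variance at most
\[
\frac{\E\xi^2}{M_1M_2}+\frac{\E[\E(\xi|X^n)^2]}{M_1}+\frac{\E[\E(\xi|Y^n)^2]}{M_2}\le3e^{-s}.
\]
Since $\tv{p_{Z^n}-q_{ab}^n}\le\sum_{z^n}q_{ab}^n(z^n)\max(1-\bar\xi,0)$, the expected distance is at most $\eta/2+\sqrt{3e^{-s}}$. This is at most $\eta$ for large $s$.
\end{proof}

The remaining lemmas lead to Theorem~\ref{thm:wringing}. The idea is to describe $(X^n,Y^n)$ at several scales and to reveal a description of entropy $m$ with a probability whose mean square is about $1/m$. Every scale then contributes about $\sqrt n$ to \eqref{eq:leak}. The probabilities are chosen so that $X_i$ and $Y_i$ are almost independent when nothing is revealed.

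Call a distribution of $(X^n,Y^n)$ \emph{$m$-regular} if $I(1_A;Y^n)\le H(1_A)/m$ for every event $A$ determined by $X^n$. Call a function $U$ of $X^n$ \emph{$m$-regular} if all conditional distributions given $U$ are $m$-regular. For functions of $Y^n$, we exchange the roles of the two sequences.

\begin{lemma}[Regular partitions]\label{lem:regular}
Every function $U_0$ of $X^n$ has an $m$-regular refinement $U$ with $H(U|U_0)\le mI(U;Y^n|U_0)$. If $U$ is $m$-regular, then all real functions $F$ of $X^n$ and $G$ of $Y^n$ satisfy
\begin{equation}\label{eq:basic}
\big|\E[(F-\E(F|U))G]\big|^2\le\frac4m\Big(\E|F|\log n+\frac{\|F\|_\infty}{n^2}\Big)\,\E\big[\big(|F|+\E(|F|\,|U)\big)G^2\big].
\end{equation}
\end{lemma}

\begin{proof}
Maximize $mI(U;Y^n)-H(U)$ over the refinements of $U_0$. Comparison with $U_0$ gives the entropy bound. Comparison with the refinements that split one cell of $U$ gives regularity.

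By the Cauchy-Schwarz inequality over the cells, it suffices to prove \eqref{eq:basic} for constant $U$. Let $A$ have probability $\rho>0$, and let $Q$ and $Q_A$ be the distributions of $Y^n$ before and after conditioning on $A$. Regularity gives $D(Q_A\|Q)\le\log(e/\rho)/m$. Moreover,
\[
|\E_{Q_A}G-\E_QG|^2\le2h(Q_A,Q)^2\,(\E_{Q_A}G^2+\E_QG^2).
\]
Using $h^2\le D$ and $\rho\log(e/\rho)\le2\rho\log n+n^{-2}$, we obtain
\[
|\E[(1_A-\rho)G]|^2\le\frac2m\,(2\rho\log n+n^{-2})\,\E[(1_A+\rho)G^2].
\]
Now write $F=\int_0^{\|F\|_\infty}(1_{F>t}-1_{F<-t})\,dt$ and apply the Cauchy-Schwarz inequality to the integral.
\end{proof}

Fix an integer $J\ge1$ and put $K:=n^{1/J}$ and $\sigma:=n^{-2}$. The notations $\lesssim$ and $\tilde O$ hide factors $C(\log n)^C$, where $C$ depends only on $J,|\cX|,|\cY|$. We take $n$ large in terms of these three numbers.

In Lemmas~\ref{lem:mixing} to~\ref{lem:step}, we fix $0\le k<J$ and a $K^k$-regular distribution $\mu$ of $(X^n,Y^n)$. Let $U_k$ be constant. For $k<j<J$, let $U_j$ be the $K^j$-regular refinement of $U_{j-1}$ from Lemma~\ref{lem:regular}, and let $U_J:=X^n$. Define functions $U'_k,\dots,U'_J$ of $Y^n$ in the same way. Note that $U_k$ is $K^k$-regular, while $U'_k$ need not be.

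We call a nonnegative function $F$ of $X^n$ \emph{tame} if
\[
\E F\le1\qquad\text{and}\qquad\E(F|U_l)\le K^{l-3}\quad(k<l\le J),
\]
and likewise for functions of $Y^n$. A tame function is bounded by $n$, and its conditional expectations $\E(F|U_j)$, $k\le j\le J$, are tame as well.

\begin{lemma}[Decorrelation of tame functions]\label{lem:mixing}
If $F$ is a function of $X^n$, $G$ is a function of $Y^n$, and $|F|,|G|$ are tame, then $|\E(FG)-\E F\,\E G|\lesssim K^{-1}$.
\end{lemma}

\begin{proof}
Put $F_l:=\E(F|U_l)$ and $F^*_l:=\E(|F|\,|U_l)$, and define $G_l,G^*_l$ using $U'_l$. Let $M$ be the maximum of $\E(F^*_sG^*_l)$ over $k<l\le J$ and $s\in\{l-1,l\}$. We have
\[
\E(F_lG_l)-\E(F_{l-1}G_{l-1})=\E[F_{l-1}(G_l-G_{l-1})]+\E[(F_l-F_{l-1})G_l].
\]
The first term on the right vanishes for $l=k+1$. To all other terms, we apply \eqref{eq:basic} with $m=K^{l-1}$. Since $F^*_{l-1},G^*_l\le K^{l-3}$, the square of each term is $\lesssim K^{1-l}K^{l-3}M=K^{-2}M$.

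The same estimates hold for $|F|$ and $|G|$, with the same $M$. Their partial sums give $M\le1+\tilde O(K^{-1})\sqrt M$, hence $M\le2$. Summing the estimates for $F$ and $G$ proves the lemma.
\end{proof}

Now fix a letter $i$, and let $e(x)\in\mathbb R^{\cX}$ be the unit vector of the symbol $x$. Given events $\cD_l$ determined by $U_l$ for $k<l\le J$, let $f$ be the indicator that none of them occurs. Define the vectors
\[
a_j:=\E(f\,e(X_i)\,|U_j)\qquad(k\le j\le J)
\]
and, for $r\in\{1,2\}$, the following norms on $\mathbb R^{\cX}$:
\[
\|u\|_{j,r}:=\big(\E|\langle u,a_j\rangle|^r+\sigma^r\|u\|_r^r\big)^{1/r}.
\]

\begin{lemma}[Removal of outliers]\label{lem:trim}
The events can be chosen such that $\Prob(\cD_l)\lesssim K^{3-l}$ and such that $|\langle u,a_j\rangle|^r$ is tame whenever $k<j\le J$, $r\in\{1,2\}$ and $\|u\|_{j,r}\le1$.
\end{lemma}

\begin{proof}
Let $d:=|\cX|$ and start with empty events. Only the tameness conditions with $l\le j$ need to be checked. As long as one fails for some pair $(j,r)$, perform the following \emph{step of type $(j,r)$}. Take an Auerbach basis $(u_s)$ for the current norm $\|\cdot\|_{j,r}$ and put $F:=(\sum_s|\langle u_s,a_j\rangle|)^r$, so that $\E F\le d^2$. For each $k<l\le j$, add the event $\{\E(F|U_l)>(2d)^{-2}K^{l-3}\}$ to $\cD_l$. This event has probability at most $4d^4K^{3-l}$. It therefore suffices to show that there are $\tilde O(1)$ steps.

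Denote the norm before such a step by $\|\cdot\|_{\mathrm{old}}$. After the step,
\begin{equation}\label{eq:after}
\E(|\langle u,a_j\rangle|^r\,|U_l)\le(2d)^{-2}K^{l-3}\|u\|_{\mathrm{old}}^r\qquad\text{for all }u\text{ and }k<l\le j.
\end{equation}
Steps whose first index is at most $j$ only multiply $a_j$ by an indicator. They preserve \eqref{eq:after} and can only enlarge the unit ball of $\|\cdot\|_{j,r}$. Suppose that type $(j,r)$ recurs with only such steps in between. By \eqref{eq:after}, the new unit ball contains a vector $u$ with $\|u\|_{\mathrm{old}}>2d$.

Its volume is then at least twice that of the old ball. To see this, use as last coordinate a functional of old norm one that takes the value $\|u\|_{\mathrm{old}}$ at $u$. Let $v$ be the volume of the section of the old ball on which this coordinate vanishes. By Brunn's theorem, the old ball has volume at most $2v$. The new ball contains the double cone over this section with apexes $\pm u$, whose volume is $2\|u\|_{\mathrm{old}}v/d>4v$.

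Since $\sigma\|u\|_r\le\|u\|_{j,r}\le2\|u\|_r$, the volume can double only $O(\log n)$ times. Hence any stretch of the procedure without a first index above $j$ contains $O(\log n)$ steps with first index $j$. Downward induction on $j$ bounds the total number of steps by $O((\log n)^J)$.
\end{proof}

\begin{lemma}[Splitting off a product distribution]\label{lem:step}
For every letter $i$, there are nonnegative functions $\theta_j$ of $(U_j,U'_j)$, $k<j\le J$, and nonnegative vectors $\tilde a,\tilde b$ such that $\sum_j\theta_j\le1$, $\E\theta_j^2\lesssim K^{3-j}$ and
\begin{equation}\label{eq:step}
\sum_{x,y}\Big|\E\Big[\Big(1-\sum_j\theta_j\Big)1_{X_i=x,Y_i=y}\Big]-\tilde a(x)\tilde b(y)\Big|\lesssim\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Take $\cD_l,f,a_j$ from Lemma~\ref{lem:trim}, and let $\cD'_l,g,b_j$ be their counterparts for $Y^n$. For $j>k$, put $A_j:=(\sum_s\langle u_s,a_j\rangle^2)^{1/2}$, where $(u_s)$ is orthonormal for $\|\cdot\|_{j,2}$. Define $B_j$ from $b_j$ in the same way, and let $t_j:=K^{1-j/2}$. The functions $A_j^2/|\cX|$ and $B_j^2/|\cY|$ are tame, so
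\begin{equation}\label{eq:small}
t_jA_j\lesssim K^{-1/2},\qquad t_jB_j\lesssim K^{-1/2}.
\end{equation}
With $\tau:=\sum_jt_jA_j$ and $\tau':=\sum_jt_jB_j$, we choose the nonnegative vectors
\[
\tilde a:=\E[(1-\tau)f\,e(X_i)],\qquad\tilde b:=\E[(1-\tau')g\,e(Y_i)].
\]

We first test \eqref{eq:step} against one matrix $L\in[-1,1]^{\cX\times\cY}$, which we also regard as a bilinear form. For a function $w$ of $(X^n,Y^n)$, write $[w]:=\E[wfgL(X_i,Y_i)]$. Let $[w]_\times$ be the same expectation under the product of the marginals of $\mu$. Let $\cT_j$ consist of the products $\varphi(U_j)\psi(U'_j)$ such that
\[
(0\le\varphi\le1\ \text{ and }\ 0\le\psi\le B_j)\qquad\text{or}\qquad(0\le\varphi\le A_j\ \text{ and }\ 0\le\psi\le1).
\]
Put $\Gamma_j:=\max_{w\in\cT_j}|[w]_\times|$ and $\Gamma:=\sum_jt_j\Gamma_j$.

\emph{Step 1: An expansion at each scale.} For $j>k$, take an Auerbach basis $(u_s)$ of $\mathbb R^{\cX}$ for $\|\cdot\|_{j,1}$, and the orthonormal basis $(v_t)$ of $\mathbb R^{\cY}$ that defines $B_j$. Writing $L=\sum_{s,t}c_{st}u_sv_t^{\mathsf T}$ gives
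\begin{equation}\label{eq:expand}
L(a_j,b_j)=\sum_{s,t}c_{st}F_sG_t,\qquad F_s:=\langle u_s,a_j\rangle,\quad G_t:=\langle v_t,b_j\rangle.
\end{equation}
Here $|F_s|$ and $G_t^2$ are tame, and $|G_t|\le B_j$. We claim that $|c_{st}|\le4\Gamma_j+O(\sigma)$.

In terms of the dual bases, $c_{st}=L(u_s^*,v_t^*)$. The map $u\mapsto(\langle u,a_j\rangle,\sigma u)$ is an isometric embedding into an $L^1$ space. By the Hahn-Banach theorem, $u_s^*=\E(\varphi a_j)+\sigma\xi$, where $\varphi$ is a function of $U_j$ with $|\varphi|\le1$ and $\|\xi\|_\infty\le1$. By orthonormality, $v_t^*=\E(G_tb_j)+\sigma^2v_t$ and $\sigma\|v_t\|_2\le1$. Both expectations have $\ell^1$ norm at most one, so $c_{st}=[\varphi G_t]_\times+O(\sigma)$. Splitting $\varphi$ and $G_t$ into positive and negative parts proves the claim.

There is a mirror image of \eqref{eq:expand} in which $F_s^2$ and $|G_t|$ are tame and $|F_s|\le A_j$. Its coefficients obey the same bound.

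\emph{Step 2: Averaging out the finer scales.} Let $j\ge k$ and $w=\varphi(U_j)\psi(U'_j)$. We claim that
\begin{equation}\label{eq:fine}
\big|[w]-\E[wL(a_j,b_j)]\big|\lesssim\|\varphi\|_\infty\|\psi\|_\infty\,(K^{-1/2}\Gamma+\sigma).
\end{equation}
We may assume $|\varphi|,|\psi|\le1$. Since $[w]=\E[wL(a_J,b_J)]$, the difference equals
\[
\sum_{l>j}\Big(\E[wL(a_l-a_{l-1},b_l)]+\E[wL(a_{l-1},b_l-b_{l-1})]\Big).
\]
In the first term, insert the expansion \eqref{eq:expand} at scale $l$. Apply \eqref{eq:basic} with $U=U_{l-1}$, $F=\varphi F_s$ and $G=\psi G_t$, noting that $\varphi$ is a function of $U_{l-1}$. The last factor in \eqref{eq:basic} is $O(1)$ by Lemma~\ref{lem:mixing}. So the term has magnitude $\lesssim K^{(1-l)/2}(\Gamma_l+\sigma)$.

The second term vanishes if $l=k+1$, because $w$ and $a_k$ are then constant. Otherwise, the mirrored expansion gives the same bound, since $\E(F_s|U_{l-1})^2$ is tame by Jensen's inequality. As $K^{(1-l)/2}=K^{-1/2}t_l\le1$, summation yields \eqref{eq:fine}.

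\emph{Step 3: Comparison with independent inputs.} We claim that
\begin{equation}\label{eq:compare}
\big|[1]-[1]_\times\big|\lesssim K^{-1/2}\Gamma+\sigma,\qquad
t_j\big|[w]-[w]_\times\big|\lesssim K^{-1/2}\Gamma+\sigma\quad(w\in\cT_j).
\end{equation}
The first bound is \eqref{eq:fine} with $j=k$. For the second, suppose that $w=\varphi\psi$ with $\varphi\le1$ and $\psi\le B_j$; the other case uses the mirrored expansion. In \eqref{eq:expand}, both $|\varphi F_s|$ and $|\psi G_t|/|\cY|\le B_j^2/|\cY|$ are tame. Lemma~\ref{lem:mixing} therefore gives
\[
\big|\E[wL(a_j,b_j)]-[w]_\times\big|\lesssim K^{-1}(\Gamma_j+\sigma).
\]
Combining this with \eqref{eq:fine}, \eqref{eq:small} and $t_j\le K^{1/2}$ proves \eqref{eq:compare}.

\emph{Step 4: Absorbing the errors.} For $w\in\cT_j$, each of the functions $A_j+B_j\pm w$ is a sum of three elements of $\cT_j$. For example, $B_j-\varphi\psi=(1-\varphi)B_j+\varphi(B_j-\psi)$. If $w_j$ maximizes $[w]_\times$ over $\cT_j$, it follows that $[A_j+B_j]_\times+\Gamma_j\le3[w_j]_\times$. Hence
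\[
[\tau+\tau']_\times\le3\sum_jt_j[w_j]_\times-\Gamma.
\]
For $l\le j$, \eqref{eq:small} shows that $t_lA_lB_j$ and $t_lB_lA_j$ are $\tilde O(K^{-1/2})$ times elements of $\cT_j$. Thus $|[\tau\tau']_\times|\lesssim K^{-1/2}\Gamma$. Since $L(\tilde a,\tilde b)=[(1-\tau)(1-\tau')]_\times$, we conclude from \eqref{eq:compare} that
\begin{align*}
[1]-L(\tilde a,\tilde b)&=[1]-[1]_\times+[\tau+\tau']_\times-[\tau\tau']_\times\\
&\le3\sum_jt_j[w_j]-\Gamma+\tilde O(K^{-1/2})\Gamma+\tilde O(\sigma).
\end{align*}
For large $n$, the coefficient of $\Gamma$ is negative, so
\begin{equation}\label{eq:dual}
\E\Big[fg\Big(1-3\sum_jt_jw_j\Big)L(X_i,Y_i)\Big]-L(\tilde a,\tilde b)\le\tilde O(\sigma).
\end{equation}

\emph{Step 5: Removing the dependence on $L$.} Let $\chi_j$ be the indicator that no $\cD_l$ or $\cD'_l$ with $l\le j$ occurs. Put $\rho_j:=\chi_j(1-3\sum_{k<l\le j}t_lw_l)$. By \eqref{eq:small}, $1=\rho_k\ge\dots\ge\rho_J\ge0$. The differences $\theta_j:=\rho_{j-1}-\rho_j$ are functions of $(U_j,U'_j)$ with
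\begin{equation}\label{eq:theta}
0\le\theta_j\le1_{\cD_j}+1_{\cD'_j}+3t_j(A_j+B_j),\qquad\sum_j\theta_j\le1.
\end{equation}
The weight multiplying $L(X_i,Y_i)$ in \eqref{eq:dual} is $\rho_J=1-\sum_j\theta_j$.

The constraints \eqref{eq:theta} define a compact convex set that does not depend on $L$, and they imply $\E\theta_j^2\lesssim K^{3-j}$. The expression $\E[(1-\sum_j\theta_j)L(X_i,Y_i)]-L(\tilde a,\tilde b)$ is affine in $(\theta_j)$ and linear in $L$. By the minimax theorem, a single choice of $(\theta_j)$ makes it at most $\tilde O(\sigma)$ for all $L$. This is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wringing}]
Choose $J\ge2/\gamma$, and let $\nu$ be the given distribution. For a distribution $\mu$ of $(X^n,Y^n)$, write $I(\mu)$ for the mutual information of the two sequences and $\mu_T$ for their conditional distribution given $T$. By downward induction on $k<J$, we construct the channels to $V_i$ for every $K^k$-regular $\mu$. This covers $\nu$, because every distribution is $1$-regular.

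For $k<j<J$, apply Lemma~\ref{lem:regular} with $m=K^j$ inside each cell of $(U_j,U'_j)$, and call the resulting refinement $T_j$. Every $\mu_{T_j}$ is then $K^j$-regular. Put $T_J:=(X^n,Y^n)$. Conditioning on a function of one sequence does not increase their mutual information. Together with Lemma~\ref{lem:regular} and the chain rule, this bounds each of $H(U_j)$, $H(U'_j)$ and $H(T_j|U_j,U'_j)$ by $K^jI(\mu)$ for $j<J$. As $K^J=n$, we have for all $k<j\le J$
\begin{equation}\label{eq:entropy}
H(T_j)\lesssim K^j(1+I(\mu)),\qquad\E I(\mu_{T_j})\le I(\mu).
\end{equation}

Let $\theta_{ij}$ be the functions of Lemma~\ref{lem:step} for the letter $i$. Given $(X^n,Y^n)$, put $V_i:=0$ with probability $1-\sum_j\theta_{ij}$. With probability $\theta_{ij}$, put $V_i:=(j,T_j,V'_i)$, where $V'_i$ is generated by the channel already constructed for $\mu_{T_j}$. For $j=J$, the distribution $\mu_{T_j}$ is a point mass and $V'_i$ is constant. Since $\theta_{ij}$ is a function of $T_j$, the distribution of $(X^n,Y^n)$ given the branch $j$ and $T_j$ is $\mu_{T_j}$.

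A distribution within distance $t$ of some product distribution is within $3t$ of the product of its own marginals. So by \eqref{eq:step}, the value $V_i=0$ contributes $\tilde O(\sigma)$ to the left side of \eqref{eq:indep}. By induction, so do the other values together. As $\sigma=n^{-2}$, this proves \eqref{eq:indep}.

Now fix $S,Z^n$ and put $C_i:=(S,Z^{i-1})$. Extend every signed measure $\mu$ on the support of $\nu$ by the kernel $P_{S,Z^n|X^n,Y^n}$, and define the seminorm
\[
N_i(\mu):=\frac12\sum_{c,z}\big|\mu(C_i=c,Z_i=z)-\mu(C_i=c)P_{Z_i|C_i}(z|c)\big|.
\]
Here $P_{Z_i|C_i}$ is always computed under $\nu$. Then $N_i(\nu)=0$, and the left side of \eqref{eq:leak} is $\sum_i\E N_i(\nu_{V_i})$. For a distribution $\mu$, let
\[
\Lambda(\mu):=\max_T\Big(\sum_i\E N_i(\mu_T)^2-H(T)\Big)\ge0,
\]
where $T$ ranges over the functions of $(X^n,Y^n)$. Refining a given $T$ by a maximizer in each cell shows that
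\begin{equation}\label{eq:Lambda}
\E\Lambda(\mu_T)\le\Lambda(\mu)+H(T).
\end{equation}
Pinsker's inequality gives $\sum_i\E N_i(\nu_T)^2\le\sum_iI(T;Z_i|C_i)=I(T;Z^n|S)\le H(T)$. Hence $\Lambda(\nu)=0$.

Put $d_i(\mu):=\E N_i(\mu_{V_i})-N_i(\mu)$. This is nonnegative by convexity, and zero for point masses. We show by induction that for $K^k$-regular $\mu$,
\begin{equation}\label{eq:induction}
\sum_id_i(\mu)\lesssim K^{3/2}\sqrt{n\big(1+I(\mu)+K^{-k}\Lambda(\mu)\big)}.
\end{equation}
The unnormalized distribution on the branch $V_i=0$ is $\mu-\sum_j\E(\theta_{ij}\mu_{T_j})$. The triangle inequality and $\theta_{ij}\le1$ give
\[
d_i(\mu)\le\sum_{j>k}\Big(2\,\E[\theta_{ij}N_i(\mu_{T_j})]+\E d_i(\mu_{T_j})\Big).
\]
By the Cauchy-Schwarz inequality and Lemma~\ref{lem:step},
\[
\sum_i\E[\theta_{ij}N_i(\mu_{T_j})]\lesssim\sqrt{nK^{3-j}\big(\Lambda(\mu)+H(T_j)\big)}.
\]
By the induction hypothesis, Jensen's inequality and \eqref{eq:Lambda},
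\[
\sum_i\E d_i(\mu_{T_j})\lesssim K^{3/2}\sqrt{n\big(1+\E I(\mu_{T_j})+K^{-j}(\Lambda(\mu)+H(T_j))\big)}.
\]
In view of \eqref{eq:entropy}, both expressions are bounded as in \eqref{eq:induction}. The induction has only $J$ stages, so the hidden factor remains a fixed power of $\log n$. Taking $\mu=\nu$ and $k=0$ proves \eqref{eq:leak}, since $K^{3/2}\le n^{3\gamma/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The limit $\beta_\lambda$ exists by the first part of Theorem~\ref{thm:geometry}, and it is at most $1$ because $\omega_\lambda\ge0$. By the second part, the distance of $(a,b)$ from the set of pairs with output $q$ is $O(h(q_{ab},q)^{1/N})$ for some $N$. Since $r_\lambda$ is H\"older continuous, $\beta_\lambda>0$. As $\omega_\lambda$ is bounded, for each $0<\beta<\beta_\lambda$ there is $C_\beta$ such that
\begin{equation}\label{eq:holder}
\omega_\lambda(t)\le C_\beta t^\beta\qquad\text{for all }t\ge0.
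\end{equation}

For the direct part, minimize $r_\lambda(a,b)$ subject to $h(q_{ab},q)\le\varepsilon/(2\sqrt n)$. Then $\tv{q_{ab}^n-q^n}\le\varepsilon/2$, and Lemma~\ref{lem:cover} yields
\begin{equation}\label{eq:direct}
R^*_\lambda(n,\varepsilon)\le R^*_\lambda-\omega_\lambda\Big(\frac{\varepsilon}{2\sqrt n}\Big)+O(n^{-1/2}).
\end{equation}

For the converse, take any codebooks of rates $R_1,R_2$ with $\tv{p_{Z^n}-q^n}\le\varepsilon$. Let $P,Q$ be the distributions of the two transmitted codewords. We work under the probability distribution
\[
\nu(x^n,y^n,z^n):=\frac{P(x^n)Q(y^n)W^n(z^n|x^n,y^n)}{1-\tv{p_{Z^n}-q^n}}\,\min\Big(1,\frac{q^n(z^n)}{p_{Z^n}(z^n)}\Big).
\]
With $\Delta:=-\log(1-\varepsilon)$, we have $\nu\le e^\Delta PQW^n$ and $\nu_{Z^n}\le e^\Delta q^n$. The chain rule for divergence and its superadditivity for a product reference distribution give
\begin{equation}\label{eq:change}
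I(X^n;Y^n)\le\Delta,\qquad
\sum_i\E D\big(\nu_{Z_i|X^nY^n}\|W(\cdot|X_i,Y_i)\big)\le\Delta,\qquad
\sum_i\E D(\nu_{Z_i|Z^{i-1}}\|q)\le\Delta.
\end{equation}

Fix $0<\gamma<1/2$ and put $\delta:=n^{-1/2+\gamma}$. Generate $V_i$ from $(X^n,Y^n)$ as in Theorem~\ref{thm:wringing}. Let $\kappa$ be an independent uniform letter index and $V:=(\kappa,V_\kappa)$. Let $a_V,b_V$ be the conditional distributions of $X_\kappa,Y_\kappa$ given $V$. Define $(X,Y,Z)$ to have the conditional distribution $a_V(x)b_V(y)W(z|x,y)$ given $V$.

By \eqref{eq:indep}, the second bound in \eqref{eq:change} and Pinsker's inequality, the distributions of $(X,Y,Z,V)$ and $(X_\kappa,Y_\kappa,Z_\kappa,V)$ are at distance $O(n^{-1/2})$. Using also \eqref{eq:leak} with constant $S$, the third bound in \eqref{eq:change} and convexity, we obtain
\begin{equation}\label{eq:output}
\E\tv{q_{a_Vb_V}-q}=O(\delta).
\end{equation}

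To pass to the Hellinger distance, we must control the outputs outside the support $\cZ_0$ of $q$. Under $\nu$, every $Z_i$ lies in $\cZ_0$. Whenever $W(\cZ_0|X_i,Y_i)<1$, the divergence in the second bound of \eqref{eq:change} is therefore at least a positive constant. So this happens for $(X_\kappa,Y_\kappa)$ with probability $O(1/n)$. By \eqref{eq:indep}, the same holds for $(X,Y)$, whence $\Prob(Z\notin\cZ_0)=O(1/n)$. For any distribution $p$, we have $h(p,q)\le C_q\tv{p-q}+\sqrt{1-p(\cZ_0)}$. It follows that
\begin{equation}\label{eq:hellinger}
\E h(q_{a_Vb_V},q)=O(\delta).
\end{equation}

Next, let $S$ be one of $X^n$, $Y^n$ and $(X^n,Y^n)$, and let $S_i$ be its $i$th letter. Theorem~\ref{thm:continuity}, \eqref{eq:leak} and the concavity of $t\log(e/t)$ give
\[
\frac1nH(Z^n|S)\le\frac1n\sum_iH(Z_i|S,Z^{i-1},V_i)+O(\delta\log n)\le H(Z_\kappa|S_\kappa,V)+O(\delta\log n).
\]
In the same way, \eqref{eq:change} and \eqref{eq:output} show that $H(Z^n)/n$ and $H(Z|V)$ are both $H(q)+O(\delta\log n)$. For the three choices of $S$, the quantity $I(S;Z^n)\le H(S)$ is at most $nR_1$, $nR_2$ and $n(R_1+R_2)$, respectively. Applying Theorem~\ref{thm:continuity} once more, we find that up to errors $O(\delta\log n)$,
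\[
R_1\ge I(X;Z|V),\qquad R_2\ge I(Y;Z|V),\qquad R_1+R_2\ge I(X,Y;Z|V).
\]
Now \eqref{eq:r}, \eqref{eq:holder}, Jensen's inequality and \eqref{eq:hellinger} yield
\begin{align*}
\lambda R_1+(1-\lambda)R_2&\ge\E r_\lambda(a_V,b_V)-O(\delta\log n)\\
&\ge R^*_\lambda-\E\,\omega_\lambda\big(h(q_{a_Vb_V},q)\big)-O(\delta\log n)\ \ge\ R^*_\lambda-O(\delta^\beta).
\end{align*}
The constants do not depend on the codebooks. Since $\gamma$ can be arbitrarily small and $\beta$ arbitrarily close to $\beta_\lambda$, we obtain $R^*_\lambda(n,\varepsilon)\ge R^*_\lambda-n^{-\beta_\lambda/2+o(1)}$. Together with \eqref{eq:direct}, this proves both cases of the theorem, because $\omega_\lambda(t)=t^{\beta_\lambda+o(1)}$ when $\beta_\lambda<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
Theorem~\ref{thm:main} gives the upper bound on $t$. For the lower bound, put $\omega:=\omega_\lambda(\varepsilon/(2\sqrt n))$. The minimizing rate pair used in \eqref{eq:direct} can be written as $R'-(\omega,\omega)$, where $R'$ is bounded and lies on the line through the segment. The endpoints $E_0,E_1$ of the segment are extreme points of $\mathcal R$, so each belongs to a set $\cP(a,b)$ with $q_{ab}=q$.

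For a sufficiently small constant $s>0$, the pair $(R_1,R_2)$ is a convex combination $sR'+s_0E_0+s_1E_1$. Concatenate three pairs of codebooks from Lemma~\ref{lem:cover} with $\eta=\varepsilon/6$, for the rate pairs $R'-(\omega,\omega)$, $E_0$ and $E_1$. Take their lengths to be $sn$, $s_0n$ and $s_1n$, up to rounding. The output is within $\varepsilon$ of $q^n$, and the rates are at most $R_k-s\omega+O(n^{-1/2})$ for $k=1,2$.
\end{proof}

The proof of Theorem~\ref{thm:values} consists of single-letter computations, which are given in the appendix.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:values}]
We use throughout that $h(q_{ab},q)\le\delta$ implies $H(q_{ab})=H(q)+O(\delta)$. Indeed, the probabilities on the support of $q$ change by $O(\delta)$, and the remaining ones sum to at most $\delta^2$. The symbol $\asymp$ denotes equality up to constant factors.

1) By symmetry, assume $\lambda>1/2$. Let $s=a(1)$ and $t=b(1)$. Then $h(q_{ab},q)\asymp|s+t-2p|+|st-p^2|$, and
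\[
(s-p)^2+(t-p)^2=(s+t)(s+t-2p)-2(st-p^2).
\]
So $h(q_{ab},q)\le\delta$ forces $|t-p|=O(\sqrt\delta)$. Conversely, $(s,t)=(p-u,p+u)$ gives $h(q_{ab},q)\asymp u^2$ for either sign of $u$. With the binary entropy function $H_2$, formula \eqref{eq:r} reads
\[
r_\lambda(a,b)=\lambda H(q_{ab})-(2\lambda-1)H_2(t).
\]
Since $H_2'(p)\ne0$, we obtain $\omega_\lambda(\delta)\asymp\sqrt\delta$.

2) We have $2r_{1/2}(a,b)=H(q_{ab})-H(Z|X,Y)$, and $H(Z|X,Y)$ is bilinear in $(a,b)$. Its maximum $\phi(\delta)$ subject to $h(q_{ab},q)\le\delta$ is therefore semialgebraic, and
\[
2\omega_{1/2}(\delta)=\phi(\delta)-\phi(0)+O(\delta).
\]
By the third part of Theorem~\ref{thm:geometry}, $\beta_{1/2}$ equals $1$ or $\min(1,\rho)$ with $\rho$ rational.

3) Fix integers $1\le j<k$. The first transmitter sends $(w,x_1,\dots,x_{k-1})\in\{\pm1\}^k$, and the second sends $y\in\{\pm1\}$. With $x_0:=1$, define
\[
g_0:=\frac{w(1-x_j)}2,\qquad
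g_s:=\frac{x_s-x_{s-1}y}2\ \ (1\le s<k),\qquad
g_k:=x_{k-1}y,\qquad
g_{k+s}:=w(1-|g_s|)\ \ (1\le s\le k).
\]
All of these values lie in $\{-1,0,1\}$. The channel draws $s$ uniformly from $\{0,\dots,2k\}$ and outputs $s$ together with a random sign of mean $g_s$. The uniform target $q$ is attained by uniform inputs, and $h(q_{ab},q)\asymp\max_s|\E g_s|$.

For each $1\le s\le k$, exactly one of $g_s$ and $g_{k+s}$ vanishes. Also, $g_0=0$ if and only if $x_j=1$. Hence, for constants $c_0$ and $c_1>0$,
\[
I(X,Y;Z)=H(q_{ab})-c_0-c_1\E x_j.
\]
Put $u:=\E y$. If $h(q_{ab},q)\le\delta$, independence of the transmitters gives $\E x_s=u\,\E x_{s-1}+O(\delta)$ for $1\le s<k$, and $u\,\E x_{k-1}=O(\delta)$. Thus $u^k=O(\delta)$ and $\E x_j=u^j+O(\delta)=O(\delta^{j/k})$.

Conversely, for small $u>0$, choose independent signs with $\E w=0$, $\E y=u$ and $\E x_s=u^s$. Then $\E g_k=u^k$, while all other $\E g_s$ vanish. It follows that $\omega_{1/2}(\delta)\asymp\delta^{j/k}$.

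Finally, every pair with output $q$ has $\E x_j=0$, so the uniform inputs minimize the sum rate. For these inputs, $I(X;Y|Z)>0$, because the outputs with $s=k$ reveal $x_{k-1}y$. Their two corner points are therefore distinct, and Corollary~\ref{cor:line} applies.
\end{proof}

\end{document}
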